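# Synaptic lifetimes of Bienenstock–Cooper–Munro neurons under slowly drifting noise correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linearized and averaged BCM rule, deprived synapses decay at rates given by the eigenvalues of the noise covariance. For a covariance $(\sqrt{C^0}+\sigma W)^2$ with a frozen $N\times N$ Wigner matrix $W$, strong noise produces a singularity $\rho_0\lambda^{-1/2}$ in the eigenvalue density, and hence persistent states. We ask how long these states last when the entries of $W$ drift as Gaussian Ornstein–Uhlenbeck processes with correlation time $1/\nu$. When $\rho_0>0$ we prove that the decay rate is asymptotic to $E_0(\pi\rho_0\sigma^2\nu)^{2/3}$, where $-E_0$ is the first zero of $\mathrm{Ai}'$. This holds as $N\to\infty$ and $\nu\to0$ with $\nu\ge N^{-3+\kappa}$, $\kappa>0$, and the exponent 3 is optimal. The matrix $C^0$ need only have a convergent spectrum, bounded apart from finitely many eigenvalues of size at most $N^2$. For uniform correlations with the common mode removed, and $N\to\infty$ first, the lifetime is of order $\nu^{-4/5}$ at the critical noise level, and no noise level gives a larger order.

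## I. INTRODUCTION

Cortical cells of a young animal stop responding to an eye that is deprived of vision, and they do so more slowly when the retina is silenced than when the lid is closed [1]. In the theory of Bienenstock, Cooper and Munro (BCM) [2], the deprived synapses are erased by noise from the lateral geniculate nucleus (LGN). Silencing the retina makes this noise more correlated [3], which suggests that correlations protect synapses. Bazzani, Castellani and Cooper [4] modeled the noise covariance as the square of a shifted Wigner matrix. Above a critical amplitude of the random part, they found eigenvalues accumulating at zero and therefore states of very long lifetime.

These states are eigenvectors of one realization of the covariance, which is assumed never to change. Correlations in a developing LGN can hardly be so steady, and eigenvectors with nearby eigenvalues are easily mixed. How long do the persistent states last if the random part of the covariance is slowly renewed?

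This is a question about a Lyapunov exponent. Exact exponents are classical for isotropic coefficients without memory [5,6]. Ferraro *et al.* [7] used dynamical mean-field theory to solve a large linear system with independent, non-symmetric Ornstein–Uhlenbeck couplings. Our coefficient is quadratic in the noise and not isotropic, and its correlation time may diverge with $N$. We know of no earlier result in this situation.

Several ingredients are known. Under Dyson's Brownian motion, weight jumps between eigenvectors at a rate proportional to the inverse square of the eigenvalue spacing [8]. At large $N$ this is locally a Cauchy process [9,10]. The Cauchy process in a quadratic potential is solved by Airy functions [11].

In this paper we show that this last problem determines the almost sure decay rate, at infinite times, for a large class of mean correlations. The lifetime grows only as the $2/3$ power of the correlation time (Sec. III), until it saturates at $N^{2+o(1)}$ (Sec. IV). For the reduced matrix of Ref. [4] we also cross the transition, and find that synapses last longest near the critical point (Sec. V).

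## II. BCM NEURON WITH DRIFTING NOISE CORRELATIONS

Linearizing the BCM rule at zero activity and averaging over the fast input noise gives $\dot w=-\epsilon Cw$ for the weights $w\in\mathbb R^N$ [4]. We measure time in units of $1/\epsilon$ and take as our model

$$\dot w=-H(t)^2w,\qquad H(t)=A+\sigma W(t),\qquad A=\sqrt{C^0}.\tag{1}$$

Here $W$ is the stationary solution of

$$dW=-\nu W\,dt+\sqrt{2\nu}\,dB,\tag{2}$$

and $B$ is a symmetric matrix of independent Brownian motions with variances $(1+\delta_{ij})t/N$. At each instant $C=H^2$ is a covariance matrix of the type studied in Ref. [4], with Gaussian entries.

We fix $\sigma>0$ and make two assumptions.

**(A)** *The eigenvalue distribution of $A$ converges weakly to a law $\mu$. All but a bounded number of eigenvalues lie in a fixed bounded interval, and $\|A\|\le N$.*

By Pastur's theorem [12], $g_N(z)=N^{-1}\mathrm{tr}(H-z)^{-1}$ then converges in probability, for $\mathrm{Im}\,z>0$, to the unique solution with $\mathrm{Im}\,g>0$ of

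$$g=\int\frac{\mu(da)}{a-z-\sigma^2g}.\tag{3}$$

**(B)** *At $z=0$, Eq. (3) has a root $g_*=x_*+i\pi\rho_0$ with $\rho_0>0$.*

The limiting density of $H$ is continuous [13], and (B) says that it equals $\rho_0>0$ at the origin. Equivalently, the density of $C$ behaves as $\rho_0\lambda^{-1/2}$ for $\lambda\to0$.

In Ref. [4], $C^0$ has unit diagonal and all other entries equal to $q<1$, and $\sigma=m_0\sqrt{1-q}$. Then (A) holds with one large eigenvalue, the common mode. Assumption (B) holds exactly when $m_0>1/2$, and

$$\pi\rho_0\sigma^2=\sqrt{(1-q)(m_0^2-1/4)}.\tag{4}$$

Assumption (A) also covers Toeplitz matrices $C^0$ with summable entries, which describe correlations that fall off with distance.

Fix a deterministic $w(0)\ne0$ and put $u=w/\|w\|$. By Oseledets' theorem the decay rate

$$\gamma_N=-\lim_{t\to\infty}\frac1t\log\|w(t)\|=\overline{\|Hu\|^2}\tag{5}$$

exists almost surely. The bar denotes the limit of time averages over $[0,t]$ along integer $t$, and we call $1/\gamma_N$ the lifetime. Our estimates of $\gamma_N$ hold almost surely, with deterministic errors that do not depend on $w(0)$. Applied to a basis, they give the same estimates for minus the top Lyapunov exponent.

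## III. DECAY RATES ABOVE THE THRESHOLD

We assume (A) and (B) in this section and the next. Rescaling $H$ and time, we set $\sigma=1$ in the lemmas and proofs. The letters $c,K$ denote positive constants independent of $N$.

Let $\ell=\ell_N\to0$ with $\ell\ge N^{-1+\kappa}$ for some $\kappa>0$. We need the bulk local law [14, Theorem 2.2]:

*Let $\|A\|$ be bounded, and let $\hat g_N$ solve (3) with the eigenvalue distribution of $A$ in place of $\mu$. For any $\kappa',\kappa'',p>0$, with probability $1-O(N^{-p})$,*
$$|g_N(z)-\hat g_N(z)|\le \frac{N^{\kappa''}}{N\,\mathrm{Im}\,z}$$
*for all bounded $z$ with $\mathrm{Im}\,z\ge N^{-1+\kappa'}$ at whose real part the density of $\hat g_N$ is bounded below.*

Removing the large eigenvalues of $A$ changes $g_N$ by $O(1/(N\,\mathrm{Im}\,z))$, by interlacing. Hurwitz's theorem and uniqueness in (3) show that $\hat g_N(z_N)$ and $g(z_N)$ tend to $g_*$ whenever $z_N\to0$ in the upper half-plane. Consequently, for all $\delta,p>0$,

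$$\Delta:=\max_{|\zeta-i|=1/2}|g_N(\ell\zeta)-g_*|\quad\text{satisfies}\quad\mathbb P(\Delta>\delta)=O(N^{-p}).\tag{6}$$

When $A$ is not scalar, the restoring term in (2) does not commute with $H$. We therefore show that $W$ compressed to the slow modes is almost scalar. Sharp estimates are known for its individual matrix elements between eigenvectors [15], but we need a bound in operator norm. Put $X=W+2x_*I$.

**Lemma 1.** *For every $\delta>0$ there is $\eta>0$ such that, with probability tending to one, every unit vector $v_0$ with $\|Hv_0\|\le\eta$ satisfies $|v_0\cdot Xv_0|\le\delta$.*

*Proof.* Consider

$$F(\omega)=\int\log|a-\omega|\,\mu(da)+\tfrac12\mathrm{Re}(\omega^2),\qquad\omega=x+iy.$$

This function is subharmonic in the plane and harmonic off the real axis. By (B), $g_*$ is a critical point. For fixed $x$, the second derivative of $F$ with respect to $y^2$ is negative. Hence $F\le F(g_*)$ on the line $x=x_*$, and $\partial_x^2F(g_*)=-\partial_y^2F(g_*)>0$.

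Suppose that $F\le F(g_*)$ on a second vertical line. Since $F\to-\infty$ at both ends of the strip between the two lines, the maximum principle gives $F\le F(g_*)$ in the strip. This contradicts $\partial_x^2F(g_*)>0$. So every other vertical line contains a point with $y>0$ and $F>F(g_*)$.

By compactness there are $c>0$ and a finite set $\Omega$ in the upper half-plane with the following property. For each $b\in[-4,4]$ with $|b-2x_*|\ge\delta/2$, some $\omega\in\Omega$ satisfies

$$F(\omega)-(b/2-\mathrm{Re}\,\omega)^2\ge F(g_*)+c.\tag{7}$$

The limit in probability of $N^{-1}\log|\det(H-z)|$ is $\int\log|a-z-g|\,\mu(da)+\frac12\mathrm{Re}(g^2)$. To see this, differentiate in $z$, use (3), and compare at infinity. This limit tends to $F(g_*)$ as $z\to0$. Equation (3) also gives $|g|\le1$. For small fixed $\eta$, the event

$$\mathcal E=\left\{\|W\|\le3,\quad \mathrm{Im}\,g_N(i\eta)\le2,\quad |\det(H-i\eta)|\le e^{N(F(g_*)+c/10)}\right\}$$

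therefore has probability tending to one.

Given $H$, let $\chi$ be a centered Gaussian vector with covariance $(\eta/N)(H^2+\eta^2)^{-1}$. The law $P_H$ of $v=\chi/\|\chi\|$ has density

$$|\det(H-i\eta)|\,(\|Hv\|^2+\eta^2)^{-N/2}$$

with respect to the uniform probability $dv$ on the sphere. Put $\beta=\min(1,\delta/4,c/20)$, $b=v\cdot Av$, and

$$\mathcal B=\{v:\ \|Hv\|\le\beta,\ \|Av\|\le4,\ |b-2x_*|\ge\delta/2\}.$$

For fixed $v$, the vector $Hv$ is Gaussian with mean $Av$ and covariance $(I+vv^T)/N$. If $\|Av\|\le4$, its density on the ball of radius $\beta$ is at most

$$(N/2\pi)^{N/2}\exp\left[-\tfrac N2\left(\|Av\|^2-b^2/2\right)+4N\beta\right].$$

The integral of $(\|\cdot\|^2+\eta^2)^{-N/2}$ over that ball is at most $|\mathbb S^{N-1}|/\eta$, and $|\mathbb S^{N-1}|(N/2\pi)^{N/2}\le K\sqrt N e^{N/2}$.

We now use the identity

$$\|Av\|^2-b^2/2=\|(A-\omega)v\|^2+\mathrm{Re}(\omega^2)-2(b/2-\mathrm{Re}\,\omega)^2,$$

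the inequality $e^{(1-t)/2}\le t^{-1/2}$, and

$$\int\|(A-\omega)v\|^{-N}dv=|\det(A-\omega)|^{-1}.$$

Splitting the integral over $v$ according to the choice of $\omega$ in (7), we obtain for large $N$

$$\mathbb E\,[1_{\mathcal E}P_H(\mathcal B)]\le e^{N(c/10+4\beta-c+o(1))}\le e^{-cN/2}.\tag{8}$$

Suppose finally that $\mathcal E$ holds and that some $v_0$ violates the lemma. By Markov's inequality, the symmetric set $\mathcal K=\{\|\chi\|\le3,\ \|H\chi\|\le2\sqrt\eta\}$ has probability at least $1/2$. Take $r=3+144/\delta$. The formula for a Gaussian shift and the symmetry of $\mathcal K$ show that $rv_0+\mathcal K$ has probability at least $\frac12e^{-Nr^2\eta}$.

On this set $\|v-v_0\|\le6/r$, so $|v\cdot Xv|\ge3\delta/4$. Also $\|Hv\|\le(r\eta+2\sqrt\eta)/(r-3)\le\beta$ when $\eta$ is small. Since $b-2x_*=v\cdot Hv-v\cdot Xv$, we get $v\in\mathcal B$. By (8), a violation on $\mathcal E$ has probability at most $2e^{Nr^2\eta-cN/2}$, which tends to zero for small $\eta$. ∎

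We introduce the notation

$$Y=H/\ell,\qquad s(y)=\frac1{1+y^2},\qquad S=s(Y),\qquad\langle f\rangle=u\cdot f(Y)u.$$

On the spectral subspace $|H|>\eta$, the norm of $S^{1/4}$ is at most $(\ell/\eta)^{1/2}$. Lemma 1 and the bounded moments of $\|W\|$ thus give

$$\mathbb E\,\xi^4\to0,\qquad\xi:=\|S^{1/4}XS^{1/4}\|.\tag{9}$$

Next we measure $w$ with a quadratic form that follows the slow modes, as in the perturbed test function method of stochastic averaging. Let $|D|$ be the Fourier multiplier $|k|$, and put $\theta=\pi\rho_0\nu/\ell^3$.

**Lemma 2.** *Let $n\ge2$, and let $h(y)$ be a fixed polynomial in $s$ with $h/s^n$ between two positive constants. Then*

$$\frac{\gamma_N}{\ell^2}=\overline{\left[\frac{\langle\theta|D|h+y^2h\rangle}{\langle h\rangle}+\theta\,\mathcal R\right]},\tag{10}$$

*where, for every $\delta>0$ and large $N$,*

$$|\mathcal R|\le\delta R+K_h\Xi+Z,\qquad R=\frac{\langle s\rangle}{\langle s^n\rangle},\qquad\Xi=\sum_{j,k}\frac{|YS^ju\cdot XS^ku|}{\langle s^n\rangle}.\tag{11}$$

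*The sum is over finitely many $j,k\ge1$ with $j+k\ge n+1$. The term $Z\ge0$ is a function of $W(t)$ alone, and $\mathbb EZ\to0$.*

*Proof.* For $G=(Y-\zeta)^{-1}$, Itô's formula gives

$$dG=\frac\nu\ell\left[GXG+2\big(g_N(\ell\zeta)-x_*\big)G^2+\frac2{N\ell}G^3\right]dt-\frac{\sqrt{2\nu}}\ell\,G\,dB\,G.$$

We have $h(Y)=(2\pi i)^{-1}\oint h(\zeta)G\,d\zeta$, with counterclockwise contours $|\zeta\mp i|=1/2$. On these contours

$$g_N(\ell\zeta)-x_*=\pm i\pi\rho_0+O(\Delta),\qquad|D|\frac1{y-\zeta}=\frac{\mp i}{(y-\zeta)^2},\qquad\frac1{|y-\zeta|^2}\le Ks(y).$$

Write $h'_Y[X]$ for the derivative of $h(Y)$ in the direction $X$. The drift of $h(Y)$ is then

$$\frac\nu\ell\Big[-2\pi\rho_0(|D|h)(Y)-h'_Y[X]+e(Y)\Big],\qquad|e|\le K_h\Big(\Delta+\frac1{N\ell}\Big)s.$$

The derivative of $S$ is $-S(YX+XY)S$, and $s^n$ divides $h$. So $u\cdot h'_Y[X]u$ is a fixed linear combination of the products $YS^ju\cdot XS^ku$ in (11). The same holds with $dB$ in place of $X$. One of $2j-1$ and $2k$ exceeds $n$, and both are at least 1, so

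$$\|YS^ju\|^2\|S^ku\|^2\le\langle s^{2j-1}\rangle\langle s^{2k}\rangle\le\langle s\rangle\langle s^n\rangle.\tag{12}$$

Hence the martingale part $M$ of $\log(w\cdot h(Y)w)$ has quadratic variation at rate at most $K_h\nu R/(N\ell^2)$.

Equation (1) contributes $-2\ell^2\langle y^2h\rangle/\langle h\rangle$ to the drift of this logarithm. Its total drift is therefore $-2\ell^2$ times the bracket in (10), with

$$|\mathcal R|\le K_h\left[\Big(\Delta+\frac1{N\ell}\Big)R+\Xi\right].$$

We have $R\le\|S^{-1}\|^{n-1}$. Take $Z=K_h\Delta\|S^{-1}\|^{n-1}$ on the event $K_h\Delta>\delta/2$, and $Z=0$ otherwise. The moments of $\Delta$ and $\|S^{-1}\|$ grow at most polynomially in $N$, so (6) gives $\mathbb EZ\to0$.

Now fix $N$. By the ergodic theorem the quadratic variation of $M$ is $O(t)$, so $M/t\to0$. Moreover $|\log\langle h\rangle|\le K+n\log\|S^{-1}\|$. This bound is stationary and integrable, hence $o(t)$ along the integers. Thus $t^{-1}\log(w\cdot h(Y)w)\to-2\gamma_N$ along the integers, which proves (10). ∎

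The best choice of $h$ would be the ground state of $|D|+y^2$. In Fourier space this operator is $-d^2/dk^2+|k|$. Its lowest even and odd eigenvalues are $E_0=1.0187\ldots$ and $E_1=2.3381\ldots$, where $-E_0$ and $-E_1$ are the first zeros of $\mathrm{Ai}'$ and $\mathrm{Ai}$ [11].

**Lemma 3.** *There is $c_0>0$ such that, for every $\delta>0$, some polynomial $h$ in $s$ satisfies*

$$c_0s^2\le h\le s^2/c_0,\qquad\big||D|h+y^2h-E_0h\big|\le\delta s.$$

*Proof.* The ground state is $\psi(y)=\int_0^\infty\mathrm{Ai}(k-E_0)\cos(ky)\,dk$. It is nonnegative, since it is simple, $\psi(0)>0$, and $|\psi|$ has no greater energy. At a zero we would have $|D|\psi<0$, contrary to the eigenvalue equation. So $\psi>0$.

Repeated integration by parts gives an expansion at infinity in even powers of $1/y$, which can be differentiated termwise and begins with $\mathrm{Ai}(-E_0)y^{-4}$. Put $y=\tan(\varphi/2)$. Then $\psi/s^2$ is a smooth, even, strictly positive function on the circle. Its Fourier partial sums $p$ are polynomials in $\cos\varphi=2s-1$, and converge to it in $C^2$.

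The operator $|D|$ is the Dirichlet-to-Neumann map both for the half-plane and for the disc, so $|D_y|=2s|D_\varphi|$. For $h=s^2p$, it follows that $|D_y|(h-\psi)$ and $(1+y^2)(h-\psi)$ are uniformly $o(1)\,s$ as the degree grows. ∎

We can now compute the decay rate.

**Theorem 1.** *Assume (A) and (B). Let $N\to\infty$ and $\nu\to0$ with $\nu\ge N^{-3+\kappa}$ for some $\kappa>0$. Then*

$$\gamma_N=(E_0+o(1))\,(\pi\rho_0\sigma^2\nu)^{2/3}.\tag{13}$$

*Proof.* Choose $\ell=(\pi\rho_0\nu)^{1/3}$, so that $\theta=1$. Apply Lemma 2 with $n=2$ and $h$ from Lemma 3. Put $Q=\langle1+y^2\rangle$. By (5),

$$\overline Q=1+\gamma_N/\ell^2.$$

Jensen's inequality gives $\langle s^2\rangle^{1/2}\ge\langle s\rangle\ge1/Q$, and so $R\le Q$. Extracting a factor $S^{1/4}$ on each side of $X$ in (11), we find

$$K_h\Xi\le K\xi\,\frac{\langle s^{1/2}\rangle^{1/2}}{\langle s^2\rangle^{1/2}}\le K\xi\langle s^2\rangle^{-3/8}\le K\xi Q^{3/4}\le\delta Q+K'\xi^4.$$

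The bracket in (10) therefore differs from $E_0$ by at most $(2+1/c_0)\delta Q+K'\xi^4+Z$. The ergodic theorem and (9) give

$$\left|\frac{\gamma_N}{\ell^2}-E_0\right|\le\Big(2+\frac1{c_0}\Big)\delta\left(1+\frac{\gamma_N}{\ell^2}\right)+o(1).$$

Since $\gamma_N$ is finite and $\delta$ is arbitrary, $\gamma_N/\ell^2\to E_0$. For general $\sigma$, replace $\gamma_N,\nu,\rho_0$ by $\gamma_N/\sigma^2,\nu/\sigma^2,\sigma\rho_0$. ∎

For the covariance of Ref. [4] with $m_0>1/2$, common mode included, Eqs. (4) and (13) give

$$\gamma_N\sim E_0\left[(1-q)\left(m_0^2-\tfrac14\right)\right]^{1/3}\nu^{2/3}.\tag{14}$$

The exponent has a simple interpretation. Modes with $|H|\lesssim\ell$ decay at rate $\ell^2$, while the drift carries weight out of them at rate $\nu/\ell$. The two losses balance at $\ell\sim\nu^{1/3}$. Biologically, this means that the synapses are erased long before the covariance has changed appreciably. The spatial structure of the mean correlations enters only through $\rho_0$.

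## IV. EFFECTS OF FINITE DIMENSION

The window used above contains about $N\nu^{1/3}$ eigenvalues, so the law should fail near $\nu=N^{-3}$. To confirm this we use the Wegner estimate of Ref. [16]: *for every deterministic symmetric $A$ and $t\ge1$, $\mathbb P(\|(A+W)^{-1}\|\ge tN)\le K/t$, with $K$ universal.*

**Theorem 2.** *Assume (A) and (B). For every $\nu>0$ we have $\gamma_N\ge cN^{-2}$. If $\nu=N^{-\alpha}$ with $\alpha>0$ fixed, the lifetime is*

$$1/\gamma_N=N^{\min(2\alpha/3,\,2)+o(1)}.\tag{15}$$

*In particular, (13) fails whenever $N^3\nu\to0$.*

*Proof.* Equation (5), the ergodic theorem and the Wegner estimate give $\gamma_N\ge\mathbb E\|H^{-1}\|^{-2}\ge cN^{-2}$. Theorem 1 covers $\alpha<3$, so it remains to bound $\gamma_N$ from above for $\alpha\ge3$.

Take $\ell=N^{-1+\kappa}$ with $\kappa$ small, so that $N^{-\alpha}\le\theta\le1$ for large $N$. Use Lemma 2 with $h=s^n$ and $n\ge3$. As $|y|\to\infty$ we have $y^2|D|s^n\to-\pi^{-1}\int s^n<0$. Hence $|D|s^n\le-3c_1s+Ks^n$ for some $c_1>0$. Distinguishing whether or not $s^{n-2}\le c_1\theta$, we also get

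$$y^2s^n\le s^{n-1}\le c_1\theta s+(c_1\theta)^{-1/(n-2)}s^n.$$

The first term in (10) is thus at most $-2c_1\theta R+K\theta^{-1/(n-2)}$.

By (12), $K_h\Xi\le K\|X\|R^{1/2}\le c_1R+K'\|X\|^2$. With $\delta=c_1$ in (11), the terms containing $R$ cancel. We are left with

$$\gamma_N\le K\ell^2\theta^{-1/(n-2)}\le KN^{-2+2\kappa+\alpha/(n-2)}.$$

Since $\kappa$ can be arbitrarily small and $n$ arbitrarily large, (15) follows. ∎

A neuron can therefore attain a lifetime near $N^2$, but only if the correlation time of its input statistics is near $N^3$ or longer.

## V. EXTENSION TO THE CRITICAL NOISE LEVEL

The coefficient in (14) vanishes at $m_0=1/2$. To study this point we remove the common mode, as is done in Ref. [4], and absorb $1-q$ into the unit of time. Thus

$$C(t)=V(W(t)),\qquad V(x)=(1+m_0x)^2.\tag{16}$$

Let $\Gamma(\tau)>0$ be the lowest eigenvalue of $\frac12|D|+(y^2/2-2\tau)^2$ on odd functions on the line.

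**Theorem 3.** *For the matrix (16), with $m_0,\nu>0$ fixed, $\gamma_N$ converges as $N\to\infty$ to the lowest eigenvalue $\gamma$ of*

$$\frac\nu2(|D|-1)+(1-2m_0\cos\varphi)^2\tag{17}$$

*on odd $2\pi$-periodic functions. As $\nu\to0$, with $m_0$ or $\tau$ fixed,*

$$\gamma=\begin{cases}(1-2m_0)^2+\big(E_1[m_0(\frac12-m_0)]^{1/3}+o(1)\big)\nu^{2/3},&m_0<\frac12,\\[2pt] \big(\Gamma(\tau)+o(1)\big)\nu^{4/5},&m_0=\frac12+\tau\nu^{2/5},\\[2pt] \big(E_0(m_0^2-\frac14)^{1/3}+o(1)\big)\nu^{2/3},&m_0>\frac12.\end{cases}\tag{18}$$

*Moreover $\inf_{m_0}\gamma\ge c\nu^{4/5}$ for small $\nu$.*

*Proof.* Let $x_j$ be the eigenvalues of $W$. For smooth $f$, Itô's formula shows that $f(W)$ has drift $\nu k_W(W)$, where

$$k_W(x)=-xf'(x)+\frac2N\sum_jf[x,x,x_j]+\frac1Nf''(x)$$

and the brackets denote a divided difference. Replacing the empirical law by the semicircle law $\rho_{sc}$ and dropping the last term defines an operator $-\mathcal N$. This is the generator of the free Ornstein–Uhlenbeck process [17].

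For $f_r(x)=(1-rx+r^2)^{-1}=\sum_nr^nU_n(x)$, with $|r|<1$, we have $f_r[x,x,x']=r^2f_r(x)^2f_r(x')$ and $\int f_r\,d\rho_{sc}=1$. Hence $\mathcal Nf_r=r\partial_rf_r$, that is, $\mathcal NU_n=nU_n$. The map $f\mapsto f(-2\cos\varphi)\sin\varphi$ sends the Chebyshev polynomial $U_n$ to $\pm\sin((n+1)\varphi)$. It therefore identifies $\frac\nu2\mathcal N+V$ on $L^2(\rho_{sc})$ with (17).

Let $f_0=\sum b_nU_n$ be the ground state. The eigenvalue equation gives $|b_n|\le(K/n)\max_{|k-n|\le2}|b_k|$, so $b_n$ decays faster than any power.

The semigroup $e^{-t\mathcal N}$ preserves positivity [17]. Its kernel $\sum e^{-tn}U_n(x)U_n(x')$ exceeds $1/2$ for large $t$, because $|U_n|\le n+1$. Since $V$ is bounded on $[-2,2]$, Trotter's formula shows that $f_0$ can be chosen bounded below by a positive constant there.

Truncating the series, for any $\delta>0$ we obtain a polynomial $f>0$ with

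$$\left|\tfrac\nu2\mathcal Nf/f+V-\gamma\right|\le\delta\quad\text{on }[-2,2].$$

Extend $f$ from $[-2,2]$ to a smooth positive function that is constant outside a compact set. The quadratic variation of $\log(w\cdot f(W)w)$ then grows at rate $O(1/N)$. Taking time averages as in Lemma 2 gives

$$|\gamma_N-\gamma|\le\mathbb E\max_j\left|V(x_j)-\frac{\nu k_W(x_j)}{2f(x_j)}-\gamma\right|+O(1/N).$$

The empirical law tends to $\rho_{sc}$, the extreme eigenvalues tend to $\pm2$, and the maximum is bounded by $K(1+\|W\|^2)$. So the right side is at most $\delta+o(1)$, which proves the convergence.

The last line of (18) now follows from Theorem 1 with $A=I$, by letting $N$ grow sufficiently fast as $\nu\to0$.

For the first two lines put $\varphi=\varepsilon y$, with $\varepsilon=\nu^{1/3}$ and $\varepsilon=\nu^{1/5}$ respectively. In the first case subtract $(1-2m_0)^2$ from (17), and in both divide by $\nu/\varepsilon$. The constant $-\nu/2$ becomes negligible. The rescaled potentials are nonnegative and exceed $cy^2-K$ on $|y|\le\pi/\varepsilon$. They converge locally uniformly to $2m_0(1-2m_0)y^2$ and $(y^2/2-2\tau)^2$ respectively.

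Smooth odd trial functions of compact support bound the upper limit of the eigenvalue by that of the limiting operator. For the opposite bound, the rescaled quadratic form of $|D|$ is

$$\frac1{2\pi}\iint\frac{(\phi(y)-\phi(y'))^2}{(2/\varepsilon)^2\sin^2[\varepsilon(y-y')/2]}\,dy\,dy',$$

and its kernel is at least $(y-y')^{-2}$. The normalized ground states are thus bounded in $H^{1/2}$ on bounded intervals, and the potential makes them tight. A subsequence converges in $L^2(\mathbb R)$ and almost everywhere to a normalized odd function. Fatou's lemma gives the required lower bound. The lowest odd eigenvalue of $\frac12|D|+by^2$ is $E_1(b/4)^{1/3}$, which completes (18).

Finally let $\varepsilon=\nu^{1/5}$ be small. The set $J=\{\varphi:|1-2m_0\cos\varphi|\le\varepsilon^2\}$ is empty unless $m_0\ge1/4$, so it has length at most $K\varepsilon$ uniformly in $m_0$. For a normalized odd $\phi$, the Gagliardo–Nirenberg inequality gives

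$$\int_J\phi^2\le|J|^{1/2}\|\phi\|_4^2\le K\varepsilon^{1/2}\big\||D|^{1/2}\phi\big\|_2.$$

If $\int_J\phi^2\le1/2$, the potential energy in (17) is at least $\varepsilon^4/2$. Otherwise the kinetic energy is at least $c\nu/\varepsilon$. Both energies are nonnegative, so $\gamma\ge c\nu^{4/5}$. ∎

For slow drift the lifetime is thus bounded below the threshold, of order $\nu^{-4/5}$ at the threshold, and of order $\nu^{-2/3}$ above it. Stronger noise creates slow modes, but it also mixes them faster. The value $m_0=1/2$, which marks the onset of persistence in the frozen model, outperforms every other fixed noise level once $\nu$ is small enough.

## VI. CONCLUSIONS

Under assumptions (A) and (B), a slow drift of the noise correlations limits the persistent states of a deprived BCM neuron to a lifetime proportional to the $2/3$ power of the correlation time. The constant is explicit and depends on the mean correlations only through the strength of the spectral singularity. The law holds for correlation times up to $N^{3-\kappa}$ and fails beyond $N^3$. For the reduced uniform model at large $N$, the longest lifetimes have exponent $4/5$, which is attained at the critical noise level.

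These results concern the linearized, averaged rule with Gaussian Ornstein–Uhlenbeck drift. We have not treated other kinds of drift, the critical point for general $C^0$, or the exact crossover at $\nu\asymp N^{-3}$. Within the model, a single measurement of the LGN covariance does not determine how fast a deprived eye loses its influence. One must also measure how quickly that covariance changes.

## References

[1] C. D. Rittenhouse, H. Z. Shouval, M. A. Paradiso, and M. F. Bear, Nature **397**, 347 (1999).

[2] E. L. Bienenstock, L. N Cooper, and P. W. Munro, J. Neurosci. **2**, 32 (1982).

[3] M. L. Linden, A. J. Heynen, R. H. Haslinger, and M. F. Bear, Nat. Neurosci. **12**, 390 (2009).

[4] A. Bazzani, G. C. Castellani, and L. N Cooper, arXiv:1001.4708 (2010).

[5] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[6] J. R. Ipsen, arXiv:1705.05047 (2017).

[7] F. Ferraro, C. Grilletta, A. Maritan, S. Suweis, and S. Azaele, arXiv:2405.05183 (2024).

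[8] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[9] R. Allez and J.-P. Bouchaud, Random Matrices Theory Appl. **3**, 1450010 (2014).

[10] W. Bryc and Y. Wang, Probab. Math. Statist. **36**, 335 (2016).

[11] J. Lőrinczi and J. Małecki, J. Differential Equations **253**, 2846 (2012).

[12] L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972).

[13] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[14] L. Erdős, T. Krüger, and D. Schröder, Forum Math. Sigma **7**, e8 (2019).

[15] G. Cipolloni, L. Erdős, J. Henheik, and O. Kolupaiev, Forum Math. Sigma **11**, e74 (2023).

[16] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

[17] M. Bożejko, B. Kümmerer, and R. Speicher, Commun. Math. Phys. **185**, 129 (1997).
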